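# Vertex-Based Formulations of Worst-Case Multivariate CVaR Are Asymptotically Optimal for Equally Likely Scenarios

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Liu, Küçükyavuz and Noyan (2017) optimize the worst-case multivariate conditional value-at-risk (CVaR) over a polytope of weights by introducing one block of linear constraints for each of its $N$ vertices. This gives a compact linear program when $N$ is polynomial, and a finitely convergent cut generation algorithm in general. We prove matching lower bounds for $n$ equally likely scenarios and confidence level $k/n$. They apply to every linear formulation that is valid for all outcome data, with arbitrary auxiliary variables. Let $\bar k=\min\{k,n-k\}$. For every weight polytope, the least number of inequalities lies between $2N(n-N)$ and $2Nn$ once $\bar k\ge N+1+6\sqrt n$. For a simple polytope with $r$ facets, it is at least $Nn/(65r^4)$ once $\bar k\ge 2r^4$, and at least $Nn/8$ once $\bar k$ exceeds a threshold of order $r^{O(\log^2 r)}$. The same bounds hold for the convex hull arising in cut generation. For polytopes of bounded degeneracy, a polynomial number of vertices is necessary as well as sufficient for a compact formulation. Finally, if nonconvex feasible sets are allowed and the sample is large enough, no outer approximation scheme with cuts of the same size improves on $N$ iterations.

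*Keywords:* multicriteria optimization; conditional value-at-risk; robust optimization; cut generation; extended formulations; rectangle covers

## 1. Introduction

When a decision has several random outcomes and their relative importance is uncertain, a natural objective is the smallest CVaR of a weighted sum of the outcomes, taken over a polytope $C$ of plausible weights. Liu et al. (2017) propose this model as a risk-averse extension of the robust weighted-sum model of Hu and Mehrotra (2012). It is closely related to optimization under multivariate CVaR constraints (Noyan and Rudolf, 2013; Küçükyavuz and Noyan, 2016).

The central solvability result of Liu et al. (2017) is that the $N$ vertices of $C$ suffice. Their formulation (10) spends $2n+1$ inequalities on each vertex, so it is compact if $N$ is polynomial. Their Proposition 2.6 shows that generating these blocks on demand terminates, and its proof bounds the number of cuts by $N$. Their Propositions 2.4 and 2.5 describe the convex hull of the cut generation problem for two simplices $C$, using the reformulation-linearization technique (RLT; see Sherali et al., 1998; Gupte et al., 2017). These results leave open whether the vertices are really needed. In the risk-neutral case they are not, because linear programming duality replaces them by the facets of $C$. The same question arises for other robust constraints involving sums of maxima, where vertex enumeration is a standard exact method (Gorissen and den Hertog, 2013).

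Earlier work gives partial answers. By the theorem of Aubrun et al. (2021) on tensor products of cones, when $2\le k\le n-2$ the first-level RLT inequalities describe the convex hull only if $C$ is a simplex. This rules out one formulation, but not others. Lower bounds against all linear formulations go back to Yannakakis (1991). The exponential bounds for the correlation polytope (Fiorini et al., 2015; Kaibel and Weltge, 2015) can be transferred to special weight sets such as cubes. They do not cover an arbitrary given $C$, and they do not yield the product of $N$ and $n$.

If $C$ is a single point, the convex hull is a hypersimplex. Grande et al. (2018) prove that it needs exactly $2n$ inequalities when $n\ge6$ and $2\le k\le n-2$. One cannot simply add this cost over the vertices, since auxiliary variables may be shared. Indeed, formulation sizes need not add even under Cartesian products (Liu, 2026). In a related direction, Conforti et al. (2020) show that the disjunctive formulation of a union of polytopes is optimal in the worst case, as measured by the number of auxiliary variables. We count inequalities instead, and our bounds hold for each weight set separately.

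### 1.1 Our contributions

We strengthen the vertex-based result of Liu et al. (2017) to a two-sided one. All lower bounds assume $n$ equally likely scenarios and $\alpha=k/n$. They concern formulations that are valid for all outcome data, and they use no complexity-theoretic hypothesis.

- **Every polytope (Theorem 3.1).** If $\min\{k,n-k\}\ge N+1+6\sqrt n$, the optimal size is between $2N(n-N)$ and $2Nn$. At any fixed confidence level in $(0,1)$, the optimal number of inequalities per scenario therefore tends to exactly $2N$.
- **Fewer scenarios than vertices (Theorem 4.1).** For a simple polytope with $r$ facets, $N$ may be exponential in $r$. The size $2Nn$ is nevertheless optimal within a factor $130r^4$ when $\min\{k,n-k\}\ge2r^4$. It is optimal within a factor $16$ above a threshold that is quasi-polynomial in $r$.
- **Compactness (Corollary 5.1).** Polynomially many vertices are necessary and sufficient for a compact formulation in three classes: polytopes of bounded degeneracy, interval weights, and partial rankings with a most important criterion.
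- **Convergence (Corollary 5.2).** For large samples and possibly nonconvex feasible sets, the bound of $N$ iterations is exactly optimal among outer approximation schemes that add $2n+1$ inequalities at a time.

We are not aware of earlier matching bounds that hold for every weight polytope, or for every simple one.

### 1.2 Outline

Section 2 defines the sets to be formulated and develops two tools. Section 3 treats arbitrary polytopes, and Section 4 treats smaller samples. Section 5 derives the consequences for compactness and convergence, and Section 6 concludes. Two combinatorial lemmas are proved in the appendices.

## 2. Linear Formulations of Worst-case CVaR

We write $[n]=\{1,\dots,n\}$. Let $C\subseteq\{\mathbf c\in\mathbb R^d_+:\sum_jc_j=1\}$ be a nonempty polytope with vertex set $V$, where $|V|=N$, and with $r$ facets. A random outcome vector is identified with the matrix $X\in\mathbb R^{n\times d}$ of its equally likely realizations $\mathbf x_1,\dots,\mathbf x_n$. Larger outcomes are preferred. Fix $1\le k\le n-1$, and put
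$$\bar k=\min\{k,n-k\},\qquad B=\Big\{\boldsymbol\beta\in\{0,1\}^n:\sum_i\beta_i=k\Big\},\qquad \sigma(X;\mathbf c,\boldsymbol\beta)=\sum_{i\in[n]}\beta_i\,\mathbf c^\top\mathbf x_i .$$
CVaR at level $k/n$ is the mean of the $k$ smallest realizations. Hence
$$\mathrm{WCVaR}(X):=\min_{\mathbf c\in C}\mathrm{CVaR}_{k/n}(X\mathbf c)=\frac1k\min_{\mathbf v\in V,\ \boldsymbol\beta\in B}\sigma(X;\mathbf v,\boldsymbol\beta).\tag{1}$$
Given a feasible set $Z$ and an outcome mapping $\mathbf G$, the problem **(W-CVaR)** is $\max_{\mathbf z\in Z}\mathrm{WCVaR}(\mathbf G(\mathbf z))$. Three sets are associated with it:
$$H=\{(X,\psi):\psi\le \mathrm{WCVaR}(X)\},\qquad A=\{X:\mathrm{WCVaR}(X)\ge0\},$$
$$P=\{(\boldsymbol\gamma,\boldsymbol\beta,\mathbf c):\boldsymbol\gamma=\boldsymbol\beta\mathbf c^\top,\ \boldsymbol\beta\in B,\ \mathbf c\in C\}.$$
A formulation of the hypograph $H$ linearizes the risk measure for every $Z$ and $\mathbf G$. The acceptance set $A$ is the section of $H$ at $\psi=0$. The set $P$ is the feasible set of the cut generation problem of Liu et al. (2017).

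**DEFINITION 2.1 (SIZE).** A *formulation* of a polyhedron $Q$ is a system of linear equations and inequalities whose solution set projects onto $Q$. Its *size* is the number of inequalities. We denote the least size by $\mathrm{xc}(Q)$.

The following upper bound is standard. Its first part is formulation (10) of Liu et al. (2017), and its second part is an instance of the construction of Balas (1998).

**PROPOSITION 2.1.** *Each of $H$, $A$ and $\mathrm{conv}(P)$ has a formulation of size $2Nn$.*

PROOF. By the CVaR representation of Rockafellar and Uryasev (2000), $H$ is the projection of
$$\psi=\eta_{\mathbf v}-\frac1k\sum_iw_{\mathbf vi},\qquad w_{\mathbf vi}\ge\eta_{\mathbf v}-\mathbf v^\top\mathbf x_i,\qquad w_{\mathbf vi}\ge0\qquad(\mathbf v\in V,\ i\in[n]).$$
The first constraint can be an equation because the $w_{\mathbf vi}$ can be increased freely. Adding $\psi=0$ gives $A$. Next, $\mathrm{conv}(P)$ is the convex hull of the $N$ hypersimplices obtained by fixing $\mathbf c\in V$. It is therefore the image of
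$$0\le\lambda_{\mathbf vi}\le\mu_{\mathbf v},\qquad\sum_i\lambda_{\mathbf vi}=k\mu_{\mathbf v},\qquad\sum_{\mathbf v}\mu_{\mathbf v}=1$$
under the map $(\boldsymbol\gamma,\boldsymbol\beta,\mathbf c)=\sum_{\mathbf v}(\boldsymbol\lambda_{\mathbf v}\mathbf v^\top,\boldsymbol\lambda_{\mathbf v},\mu_{\mathbf v}\mathbf v)$. □

**REMARK 2.1.** If $N\ge2$, enumerating $B$ instead of $V$ gives formulations of size $O(r\binom nk)$. A lower bound of order $Nn$ thus needs some assumption on $\bar k$.

### 2.1 Rectangle Covers

We view $\sigma$ as a nonnegative matrix with rows $X\in A$ and columns $(\mathbf v,\boldsymbol\beta)\in V\times B$. A *rectangle* is the product of a set of rows and a set of columns on which $\sigma$ is everywhere positive. Let $\rho$ be the least number of rectangles that cover all positive entries. The next lemma adapts the covering bound of Yannakakis (1991) to our setting.

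**LEMMA 2.1.** *We have $\mathrm{xc}(Q)\ge\rho$ for each $Q\in\{H,A,\mathrm{conv}(P)\}$. Moreover, $\rho$ is unchanged when $k$ is replaced by $n-k$.*

PROOF. Consider a formulation with $R$ inequalities. By linear programming duality, an affine function with minimum zero on its solution set equals, on that set, a nonnegative combination of the $R$ slacks.

For $A$, apply this to each $\sigma(\cdot\,;\mathbf v,\boldsymbol\beta)$, which vanishes at $X=0$, and evaluate at a fixed preimage of each row. For $\mathrm{conv}(P)$, note first that $1=\beta_1+(1-\beta_1)$ is a nonnegative combination of slacks. Hence so is every nonnegative affine function, including $\sum_{i,j}x_{ij}\gamma_{ij}$ for $X\in A$. Evaluate it at a fixed preimage of each column. In both cases we obtain
$$\sigma(X;\mathbf v,\boldsymbol\beta)=\sum_{j\in[R]}a_j(X)\,b_j(\mathbf v,\boldsymbol\beta)\qquad\text{with } a_j,b_j\ge0 .$$
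The supports of the $R$ terms form a rectangle cover. Since $\mathrm{xc}(H)\ge\mathrm{xc}(A)$, the first claim follows.

For the second claim, put $\mathbf x_i'=\frac1{n-k}\sum_j\mathbf x_j-\mathbf x_i$. Then $\sigma(X';\mathbf v,\mathbf 1-\boldsymbol\beta)=\sigma(X;\mathbf v,\boldsymbol\beta)$. The matrix for $k$ is thus a submatrix of the one for $n-k$, and vice versa. □

### 2.2 Marker Scenarios

We use some of the scenarios to record which faces of $C$ contain the weight vector. Let $E_1,\dots,E_u$ be faces of $C$, where repetitions, $\emptyset$ and $C$ are allowed. We call them *markers*. Let $t$ be the largest number of markers containing one vertex, and let $V^*$ be the set of vertices attaining it. Put $m=n-u$, assume $0\le k-t\le m$, and define
$$Y=\Big\{\mathbf y\in\{0,1\}^m:\sum_iy_i=k-t\Big\}.$$
For $\mathbf v\in V^*$ and $\mathbf y\in Y$, let $[\mathbf v,\mathbf y]$ denote the column $(\mathbf v,\boldsymbol\beta)$ in which the first $u$ entries of $\boldsymbol\beta$ indicate the markers containing $\mathbf v$, and the last $m$ entries equal $\mathbf y$.

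**LEMMA 2.2.** *Let $\boldsymbol\theta\in\mathbb R^u$, and let $\phi_0,\dots,\phi_m$ be affine functions on $C$. Suppose that*
$$s(\mathbf v,\mathbf y)=\sum_{j:\,\mathbf v\in E_j}\theta_j+\phi_0(\mathbf v)+\sum_{i\in[m]}y_i\phi_i(\mathbf v)$$
*is nonnegative on $V^*\times Y$. Then some row $X\in A$ has the entry $s(\mathbf v,\mathbf y)$ in every column $[\mathbf v,\mathbf y]$.*

PROOF. Choose affine functions $h_j$ that vanish on $E_j$ and are at least $2$ at the vertices outside $E_j$. The penalty
$$\pi(\mathbf v,\boldsymbol\beta)=t+\sum_{j\in[u]}\beta_j\big(h_j(\mathbf v)-1\big)$$
is nonnegative on $V\times B$, and it vanishes exactly at the columns $[\mathbf v,\mathbf y]$. Since $V\times B$ is finite, for a large enough $\Lambda$ the function
$$\Lambda\pi(\mathbf v,\boldsymbol\beta)+\sum_{j\in[u]}\theta_j\beta_j+\phi_0(\mathbf v)+\sum_{i\in[m]}\beta_{u+i}\phi_i(\mathbf v)$$
is nonnegative on $V\times B$. It equals $s(\mathbf v,\mathbf y)$ at $[\mathbf v,\mathbf y]$, and it is affine in $\mathbf v$ and in $\boldsymbol\beta$ separately. Using $\sum_jv_j=1$ and $\sum_i\beta_i=k$, we can write it as a bilinear form $\sigma(X;\mathbf v,\boldsymbol\beta)$. By (1), $X\in A$. □

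## 3. General Scalarization Sets

We now determine the optimal size for large samples, including the leading constant.

**THEOREM 3.1.** *Let $C$ be any weight polytope with $N$ vertices, and let $\bar k\ge N+1+6\sqrt n$. Then, for each $Q\in\{H,A,\mathrm{conv}(P)\}$,*
$$2N(n-N)\le\mathrm{xc}(Q)\le2Nn .$$
*In particular, if $C$ is fixed, $n\to\infty$ and $k/n\to\alpha\in(0,1)$, then $\mathrm{xc}(Q)/n\to2N$.*

Fiorini et al. (2013) use rectangle covers to show that a cube needs two inequalities per coordinate. We must obtain this cost separately at every vertex of $C$, and under a cardinality constraint. The following lemma, proved in Appendix A, handles that constraint. A *subcube of codimension $c$* is obtained by fixing $c$ coordinates.

**LEMMA 3.1.** *Let $M\ge1$ and $\min\{\kappa,M-\kappa\}\ge6\sqrt M$. If subcubes of $\{0,1\}^M$ of codimensions $c_1,\dots,c_J$ cover all points with exactly $\kappa$ ones, then $\sum_j1/(c_j+1)\ge1$.*

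PROOF OF THEOREM 3.1. By Proposition 2.1 and Lemma 2.1, it suffices to show that $\rho\ge2N(n-N)$. Take the $N$ vertices as markers. Then $V^*=V$, $t=1$ and $m=n-N$.

Order the vertices $\mathbf v_1,\dots,\mathbf v_N$ by a linear function that takes distinct values on them. For each $a\in[N]$, a shift of this function gives an affine $\varphi_a$ that is positive at $\mathbf v_b$ for $b\ge a$ and negative at $\mathbf v_b$ for $b<a$. A *label* is a triple $\ell=(a,i,\tau)\in[N]\times[m]\times\{-1,1\}$. For each label, Lemma 2.2 gives a row $X_\ell$ with entries
$$|\varphi_a(\mathbf v)|+\tau\,(2y_i-1)\,\varphi_a(\mathbf v).$$
Its entry in column $[\mathbf v_b,\mathbf y]$ is positive if and only if
$$2y_i-1=\begin{cases}\ \ \tau,& b\ge a,\\-\tau,& b<a.\end{cases}\tag{2}$$

Fix a cover by $\rho$ rectangles. Say that a rectangle *serves* $\ell=(a,i,\tau)$ if it contains the row $X_\ell$ and some column $[\mathbf v_a,\mathbf y]$.

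We first show that distinct labels served by one rectangle have distinct indices $i$. Suppose that it serves $(a,i,\tau)$ and $(a',i,\tau')$ with $a\le a'$. Applying (2) for both rows to a column $[\mathbf v_{a'},\mathbf y']$ of the rectangle gives $\tau=\tau'$. If $a<a'$, applying (2) for both rows to a column $[\mathbf v_a,\mathbf y]$ gives $\tau=-\tau'$, a contradiction. So the two labels coincide.

Let $f_j$ be the number of labels served by rectangle $j$, and fix $\ell=(a,i,\tau)$. The row $X_\ell$ is positive in all columns $[\mathbf v_a,\mathbf y]$ with $2y_i-1=\tau$. Each of these entries is covered by a rectangle that serves $\ell$. After deleting coordinate $i$, the vectors $\mathbf y$ in question are exactly the points of $\{0,1\}^M$ with $\kappa$ ones, where $M=n-N-1$ and $\kappa\in\{k-2,k-1\}$. Our assumption on $\bar k$ gives $\min\{\kappa,M-\kappa\}\ge6\sqrt M$.

Suppose that rectangle $j$ serves $\ell$. By (2), its other $f_j-1$ labels fix $f_j-1$ distinct coordinates, all different from $i$, in each of its columns $[\mathbf v_a,\mathbf y]$. These columns thus lie in a subcube of codimension $f_j-1$. Lemma 3.1 gives $\sum_{j\text{ serves }\ell}1/f_j\ge1$. Summing over all labels,
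$$\rho\ \ge\ \sum_\ell\ \sum_{j\text{ serves }\ell}\frac1{f_j}\ \ge\ 2Nm=2N(n-N).\qquad\square$$

## 4. Scalarization Sets with More Vertices than Scenarios

Theorem 3.1 spends one scenario on each vertex, so it cannot exclude formulations of size polynomial in $n$ and $r$. In this section we use far fewer markers. We assume $N\ge2$.

**DEFINITION 4.1 (FACE SYSTEM).** A *face system* is a list $\mathcal F=(F_1,\dots,F_q)$ of $q\ge2$ faces of $C$, not all empty. The *pattern* $\boldsymbol\zeta(\mathbf v)\in\{0,1\}^q$ of a vertex indicates which of these faces contain it. The *weight* of a pattern is its number of ones. We write $N(\mathcal F)$ for the number of distinct patterns of maximum weight.

A polytope is *simple* if each vertex lies on exactly $\dim C$ facets. In that case, the facets form a face system with $q=r$ and $N(\mathcal F)=N$.

**THEOREM 4.1.** *Let $\mathcal F$ be a system of $q$ faces, let $L=\lceil\log_2q\rceil+1$, and let $Q\in\{H,A,\mathrm{conv}(P)\}$.*

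*(i) If $\bar k\ge2q^4$, then $\mathrm{xc}(Q)\ge N(\mathcal F)\,n/(65q^4)$.*

*(ii) If $\bar k\ge2q^{32L^2+4}$, then $\mathrm{xc}(Q)\ge N(\mathcal F)\,n/8$.*

*In particular, for a simple polytope both bounds hold with $q=r$ and $N(\mathcal F)=N$.*

The idea is to replace the indicator of a vertex by a random polynomial of low degree in its pattern.

**DEFINITION 4.2 (SELECTOR).** A *$(\Delta,\varepsilon)$-selector* assigns to each nonzero $\boldsymbol\zeta\in\{0,1\}^q$ a random nonnegative polynomial $g_{\boldsymbol\zeta}$ of degree at most $\Delta$, with $g_{\boldsymbol\zeta}(\boldsymbol\zeta)=1$, such that
$$\sum_{\boldsymbol\zeta\in S}\mathbb P\big(g_{\boldsymbol\zeta}>0\text{ on }S\big)\le\varepsilon\qquad\text{for all }S\subseteq\{0,1\}^q\setminus\{\mathbf 0\}\text{ with }|S|\ge2.\tag{3}$$

The essential feature of (3) is that $\varepsilon$ does not grow with $|S|$. The next lemma is proved in Appendix B.

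**LEMMA 4.1.** *For every $q\ge2$ there exist a $(4,\,4q^3)$-selector and a $\big(32L^2+4,\ 1/(4q)\big)$-selector.*

PROOF OF THEOREM 4.1. We show that if a $(\Delta,\varepsilon)$-selector exists and $\bar k\ge2q^\Delta$, then
$$\rho\ge\frac{N(\mathcal F)\,n}{4(1+4q\varepsilon)}.\tag{4}$$
Both parts then follow from Lemmas 2.1 and 4.1. By Lemma 2.1, we may assume $k\le n/2$.

*The markers.* Let $D\ge1$ be the maximum weight. Take as markers the $q^\Delta$ intersections $F_{j_1}\cap\dots\cap F_{j_\Delta}$, indexed by ordered tuples, together with $k-1-D^\Delta\ge0$ copies of $C$. A vertex of weight $w$ lies in $w^\Delta$ of the intersections. Hence $t=k-1$, and $V^*$ consists of the vertices of weight $D$. Moreover, $Y$ consists of the unit vectors $\mathbf e_1,\dots,\mathbf e_m$, where
$$m\ge n-k-q^\Delta\ge n/4 .$$
On patterns of weight $D$, any polynomial of degree at most $\Delta$ can be made homogeneous of degree $\Delta$, by multiplying its terms by powers of $\sum_j\zeta_j/D$. On $V^*$ it is therefore a linear combination of the indicators of the markers.

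*The rows.* Let $V^\circ\subseteq V^*$ contain one vertex for each pattern of weight $D$, so that $|V^\circ|=N(\mathcal F)\le2^q$. For $\mathbf v\in V^\circ$, write $g_{\mathbf v}(\mathbf v')=g_{\boldsymbol\zeta(\mathbf v)}(\boldsymbol\zeta(\mathbf v'))$. Choose an affine function $h_{\mathbf v}$ that vanishes at $\mathbf v$ and is at least $1$ at all other vertices. Let $U$ be a uniformly random subset of $[m]$, independent of the selector. The function
$$s_{\mathbf v}(\mathbf v',\mathbf e_i)=g_{\mathbf v}(\mathbf v')+\mathbb 1[i\in U]\,\big(h_{\mathbf v}(\mathbf v')-1\big)\tag{5}$$
is nonnegative. By Lemma 2.2, it is realized by a random row $X_{\mathbf v}$. The entry of $X_{\mathbf v}$ in column $[\mathbf v,\mathbf e_i]$ is $\mathbb 1[i\notin U]$. Call these entries, for $\mathbf v\in V^\circ$ and $i\in[m]$, *diagonal*. The expected number of positive diagonal entries is $N(\mathcal F)m/2$.

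*One rectangle.* Fix a rectangle. Let $I(\mathbf v)$ be the set of indices $i$ for which $[\mathbf v,\mathbf e_i]$ is one of its columns. The expected number of diagonal entries that it covers is
$$\omega=\sum_{\mathbf v\in V^\circ}|I(\mathbf v)|\ \mathbb P(X_{\mathbf v}\text{ is a row of the rectangle}).$$
Put $S_U=\{\mathbf v'\in V^\circ:I(\mathbf v')\not\subseteq U\}$. If $I(\mathbf v)\ne\emptyset$ and $X_{\mathbf v}$ is a row of the rectangle, then (5) implies
$$U\cap I(\mathbf v)=\emptyset,\qquad\mathbf v\in S_U,\qquad g_{\mathbf v}>0\text{ on }S_U.\tag{6}$$
We split $\omega$ into three contributions.

(a) *The case $S_U=\{\mathbf v\}$.* Let $I$ be the union of all the sets $I(\mathbf v')$. Together with (6), this case forces $I(\mathbf v)$ to be disjoint from every other $I(\mathbf v')$. It also forces $U\cap I=I\setminus I(\mathbf v)$, which has probability $2^{-|I|}$. The total contribution is at most $|I|\,2^{-|I|}\le1/2$.

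(b) *The case $|S_U|\ge2$ and $|I(\mathbf v)|\le q$.* Condition on $U$ and apply (3) to the patterns of $S_U$. The total contribution is at most $q\varepsilon$.

(c) *The case $|S_U|\ge2$ and $|I(\mathbf v)|>q$.* By (3) and (6), each such $\mathbf v$ contributes at most $|I(\mathbf v)|2^{-|I(\mathbf v)|}\varepsilon\le q2^{-q}\varepsilon$. The total contribution is again at most $q\varepsilon$.

Thus $\omega\le1/2+2q\varepsilon$. Every positive diagonal entry must be covered, so $\rho\,(1/2+2q\varepsilon)\ge N(\mathcal F)m/2$. This proves (4). □

### 4.1 Degenerate Scalarization Sets

The *degeneracy* of $C$ is the least $\delta$ such that every vertex lies on at most $\dim C+\delta$ facets. The next proposition supplies face systems for polytopes that need not be simple. Parts (i) and (ii) place no restriction on the degeneracy.

**PROPOSITION 4.1.**

*(i) Suppose that $C$ is cut out of the unit simplex by constraints $c_i\ge c_j$ coming from a partial order with a greatest element. Then there is a face system with $q=2(d-1)$ and $N(\mathcal F)=N$.*

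*(ii) Suppose that $C$ is cut out of the unit simplex by bounds $l_j\le c_j\le u_j$, with $0\le l_j<u_j$. Then there is a face system with $q=2(d-1)$ and $N(\mathcal F)\ge N/d$.*

*(iii) If $C$ has degeneracy $\delta$, then there is a face system with $q=r$ and $N(\mathcal F)\ge N^{1/(\delta+1)}/r$.*

PROOF. (i) Let criterion $1$ be the greatest element. Take the faces $\{c_j=0\}$ and $\{c_j=c_1\}$ for $j\ge2$. Each $\mathbf c\in C$ is a convex combination of the uniform vectors on its upper level sets, and these vectors belong to $C$. Hence every vertex has $c_j\in\{0,c_1\}$ for all $j$, with $c_1>0$. It has weight $d-1$ and is determined by its pattern.

(ii) A vertex has at most one coordinate strictly between its bounds. So, for some $j^*$, at least $N/d$ vertices have every coordinate other than $j^*$ at a bound. Take the faces $\{c_j=l_j\}$ and $\{c_j=u_j\}$ for $j\ne j^*$. These vertices have the maximum weight $d-1$, and their patterns are distinct.

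(iii) Let $F_1,\dots,F_r$ be the facets, and let $J(\mathbf v)=\{j:\mathbf v\in F_j\}$. These sets are distinct. Some family $\mathcal S$ of at least $N/r$ of them has a common cardinality $D\ge\dim C$.

For disjoint $O,T\subseteq[r]$, consider the system whose $j$th face is $F_j\cap\bigcap_{i\in O}F_i$ if $j\notin T$, and is empty if $j\in T$. The pattern of $\mathbf v$ is $J(\mathbf v)\setminus T$ if $O\subseteq J(\mathbf v)$, and is empty otherwise. Let $\mathcal S(O,T)$ consist of the members of $\mathcal S$ that contain $O$ and miss $T$. We consider only pairs for which this family is nonempty, and we let $K$ be the largest $N(\mathcal F)$ among their systems. For such a pair, write the maximum weight as $D+\eta$, where $\eta\ge0$. For $O=T=\emptyset$ we have $\eta\le\delta$.

If $\eta=0$, then $K\ge|\mathcal S(O,T)|$. Suppose that $\eta>0$. For $S\in\mathcal S(O,T)$, let $j$ be the first index such that no pattern of maximum weight agrees with $S$ on $[j]$. Some pattern of maximum weight agrees with $S$ on $[j-1]$ and differs from it at $j$. So the pair $(j,S\cap[j])$ takes at most $rK$ values. Choose its most frequent value, and put
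$$O'=O\cup(S\cap[j]),\qquad T'=T\cup([j]\setminus S).$$
Then $|\mathcal S(O',T')|\ge|\mathcal S(O,T)|/(rK)$. No weight increases. A vertex that retained weight $D+\eta$ would have an old pattern of maximum weight that contains $O'$ and misses $T'$. That pattern would agree with $S$ on $[j]$, which is impossible. Hence $\eta$ decreases.

After at most $\delta$ steps we obtain $K\ge N/\big(r(rK)^\delta\big)$, which is the claim. □

**REMARK 4.1.** A complete ranking of the criteria has $N=d$; this is the case treated in Proposition 2.5 of Liu et al. (2017). Suppose we know only that criterion $1$ is at least as important as each of the others. Then $N=2^{d-1}$, and Theorem 4.1(ii) places the optimal size between $2^{d-4}n$ and $2^dn$ as soon as $\bar k$ exceeds a quasi-polynomial in $d$.

## 5. Compact Formulations and Finite Convergence

We first turn the sufficient condition for compactness into a characterization.

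**COROLLARY 5.1.** *Fix $\delta\ge0$. Consider a family of weight polytopes, each of which has degeneracy at most $\delta$ or is of a type in Proposition 4.1(i)–(ii). For each of the sets $H$, $A$ and $\mathrm{conv}(P)$, the following are equivalent.*

*(i) There are formulations whose size is bounded by one polynomial in $n$, $d$ and $r$, for all members of the family and all $1\le k<n$.*

*(ii) The number $N$ is bounded on the family by a polynomial in $d$ and $r$.*

PROOF. Proposition 2.1 shows that (ii) implies (i). Conversely, let $N\ge2$, take the face system of Proposition 4.1, and set $k=2q^4$ and $n=4q^4$. Since $q\le\max\{r,2d\}$, statement (i) and Theorem 4.1(i) bound $N(\mathcal F)$ by a polynomial in $d$ and $r$. Proposition 4.1 then bounds $N$. □

Next we consider algorithms. An *outer approximation scheme* starts from the empty linear system. In each iteration it adds at most $2n+1$ inequalities, together with any number of variables and equations. The projection $H'$ of its system onto $(X,\psi)$ must always contain $H$. The scheme can stop only when the value of the master problem
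$$\sup\{\psi:\mathbf z\in Z,\ (\mathbf G(\mathbf z),\psi)\in H'\}$$
equals the optimal value of (W-CVaR). The algorithm of Liu et al. (2017) is such a scheme, if each initial vertex is counted as an iteration, and it needs at most $N$ iterations.

**COROLLARY 5.2.** *For every $C$, $n$ and $k$, there is an instance of (W-CVaR), with $\mathbf G$ linear and $Z$ a finite union of polytopes, on which every outer approximation scheme needs at least $\mathrm{xc}(A)/(2n+1)$ iterations. In particular, it needs*

*(i) at least $N$ iterations, if $\bar k\ge N+1+6\sqrt n$ and $n\ge2N^2$;*

*(ii) at least $N/17$ iterations, if $C$ is simple and the assumption of Theorem 4.1(ii) holds with $q=r$.*

PROOF. Let $\mathbf G$ be the identity, and let $Z=\{X\in[-1,1]^{n\times d}:\mathrm{WCVaR}(X)\le0\}$. By (1), $Z$ is a finite union of polytopes, and the optimal value is $0$. Let $H'\supseteq H$ be the final relaxation. We claim that its section at $\psi=0$ equals $A$.

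Otherwise, there is $(X,0)\in H'$ with $\mathrm{WCVaR}(X)=-w<0$. Let $E$ be the all-ones matrix. The convex set $H'$ contains $(0,0)$ and $(E,1)$, so it contains $(\theta X+\theta wE,\ \theta w)$ for all small $\theta>0$. By (1), $\mathrm{WCVaR}(\theta X+\theta wE)=0$, so this matrix lies in $Z$ for small $\theta$. The value of the master problem is then positive, a contradiction.

The final system therefore has at least $\mathrm{xc}(A)$ inequalities. Part (i) follows from Theorem 3.1, because $2N(n-N)>(N-1)(2n+1)$ when $n\ge2N^2$. Part (ii) follows from Theorem 4.1(ii), because $n\ge8$. □

**REMARK 5.1.** The feasible set in this proof is in general nonconvex. The corollary makes no claim about the number of iterations when $Z$ is convex, or about cuts that are valid only on $Z$.

## 6. Conclusions

For equally likely scenarios and a fixed confidence level in $(0,1)$, an exact linear formulation of the worst-case multivariate CVaR asymptotically costs two inequalities for each pair of a scenario and a vertex. This holds for every weight polytope. For simple polytopes, the order $Nn$ is already reached when $\bar k$ is quasi-polynomial in the number of facets, and compact formulations exist precisely when the number of vertices is polynomial. We have not extended the latter characterization to all polytopes of unbounded degeneracy. It also remains open whether the constant-factor bound holds when $\bar k$ is only polynomial in the number of facets.

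## Appendix A. Covering a slice by subcubes

PROOF OF LEMMA 3.1. Suppose that $\sum_j1/(c_j+1)<1$, and order the subcubes so that $c_1\le\dots\le c_J$. Then $j/(c_j+1)<1$, so $c_j\ge j$. We construct an uncovered point with $\kappa$ ones.

Draw $\mathbf y^\circ\in\{0,1\}^M$ uniformly at random. Let $D_j$ be the set of fixed coordinates of subcube $j$ at which $\mathbf y^\circ$ has the opposite value. Then $|D_j|$ is binomial with parameters $c_j$ and $1/2$, and
$$\mathbb P\big(|D_j|<c_j/8\big)\le\frac1{c_j+1}.$$
Indeed, for $c_j\le8$ the probability equals $2^{-c_j}$. For $c_j\ge9$, Hoeffding's inequality bounds it by $\exp(-9c_j/32)\le1/(c_j+1)$. By the union bound, we can fix $\mathbf y^\circ$ with $|D_j|\ge c_j/8\ge j/8$ for all $j$.

The hypothesis implies $M\ge144$. Select each coordinate independently with probability $p=\sqrt{8/M}$, and then add one element from each $D_j$ that was missed. The resulting set $F$ meets every $D_j$, and
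$$\mathbb E|F|\le pM+\sum_{j\ge1}e^{-pj/8}\le pM+\frac8p<6\sqrt M .$$
Fix such an $F$ with $|F|\le6\sqrt M\le\min\{\kappa,M-\kappa\}$. The restriction of $\mathbf y^\circ$ to $F$ extends to a point with exactly $\kappa$ ones. This point lies in none of the subcubes, a contradiction. □

## Appendix B. Construction of selectors

The construction draws on several earlier ideas. Squared affine forms are the valid inequalities used by Fiorini et al. (2015). Induction on coordinates is used to bound rectangles by Kaibel and Weltge (2015). Small random integer weights come from the isolation lemma of Mulmuley et al. (1987). Step 3 is the probabilistic polynomial for the OR function due to Beigel et al. (1991) and Tarui (1993); we include its short analysis.

PROOF OF LEMMA 4.1. Let $a_1,\dots,a_q$ be independent and uniform on $[q]$.

*Step 1: a second-moment bound.* For $0\le j\le q$ and $S\subseteq\{0,1\}^j$, let $\nu(x)$ be the number of $\boldsymbol\zeta\in S$ with $\sum_{i\le j}a_i\zeta_i=x$. Define
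$$\Phi(S)=\sum_{x\in\mathbb Z:\ \nu(x+1)=0}\nu(x)^2 .$$
We prove by induction on $j$ that
$$\mathbb E\,\Phi(S)\le(1+1/q)^j\,|S|.\tag{7}$$
For $j=0$ we have $\Phi(S)=|S|$. For $j\ge1$, split $S$ according to its last coordinate into $S_0,S_1\subseteq\{0,1\}^{j-1}$. Condition on $a_1,\dots,a_{j-1}$. Let $\nu_0,\nu_1$ be the counting functions of $S_0,S_1$, and let $\chi_0,\chi_1$ be the indicators of their supports. Writing $b=a_j$, we have $\nu(x)=\nu_0(x)+\nu_1(x-b)$, and hence
$$\nu(x)^2\le\nu_0(x)^2\big(1+\chi_1(x-b)\big)+\nu_1(x-b)^2\big(1+\chi_0(x)\big).$$
Also, $\nu(x+1)=0$ holds exactly when $\nu_0(x+1)=\nu_1(x+1-b)=0$. Therefore
$$\begin{aligned}\Phi(S)\le{}&\sum_{x:\ \nu_0(x+1)=0}\nu_0(x)^2\,\big(1+\chi_1(x-b)\big)\big(1-\chi_1(x-b+1)\big)\\&+\sum_{x:\ \nu_1(x+1)=0}\nu_1(x)^2\,\big(1+\chi_0(x+b)\big)\big(1-\chi_0(x+b+1)\big).\end{aligned}$$
Each factor $(1+\chi)(1-\chi')$ is at most $1+\chi-\chi'$. When we average over $b\in[q]$, the differences $\chi-\chi'$ telescope, so the average of the factor is at most $1+1/q$. Thus $\mathbb E\,\Phi(S)\le(1+1/q)\big(\mathbb E\,\Phi(S_0)+\mathbb E\,\Phi(S_1)\big)$, which proves (7).

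*Step 2: the first selector.* Let $S\subseteq\{0,1\}^q\setminus\{\mathbf 0\}$. For $\boldsymbol\zeta\in S$, put
$$p_S(\boldsymbol\zeta)=\mathbb P\big(\mathbf a^\top\boldsymbol\zeta'\ne\mathbf a^\top\boldsymbol\zeta+1\ \text{ for all }\boldsymbol\zeta'\in S\big).$$
On $S$, the values $\mathbf a^\top\boldsymbol\zeta$ lie in $[q^2]$. By the Cauchy–Schwarz inequality and (7),
$$\sum_{\boldsymbol\zeta\in S}p_S(\boldsymbol\zeta)=\mathbb E\sum_{x:\ \nu(x+1)=0}\nu(x)\le q\sqrt{e\,|S|}.\tag{8}$$
Order the values of $p_S$ as $p_1\ge p_2\ge\cdots$, and let $S'$ consist of the first $i$ points. Removing points from $S$ can only increase the probabilities, so $p_{S'}\ge p_S\ge p_i$ on $S'$. Applying (8) to $S'$ gives $i\,p_i\le q\sqrt{e\,i}$. Consequently,
$$\sum_{\boldsymbol\zeta\in S}p_S(\boldsymbol\zeta)^2\le eq^2\sum_{i\le2^q}\frac1i\le eq^2(1+q\ln2)\le4q^3.\tag{9}$$
Let $\mathbf a'$ be an independent copy of $\mathbf a$, and define
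$$g_{\boldsymbol\zeta}(\boldsymbol\xi)=\big(1-\mathbf a^\top(\boldsymbol\xi-\boldsymbol\zeta)\big)^2\,\big(1-\mathbf a'^\top(\boldsymbol\xi-\boldsymbol\zeta)\big)^2 .$$
Then $g_{\boldsymbol\zeta}(\boldsymbol\zeta)=1$ and $\mathbb P(g_{\boldsymbol\zeta}>0\text{ on }S)=p_S(\boldsymbol\zeta)^2$. By (9), this is a $(4,4q^3)$-selector.

*Step 3: the second selector.* Put $u_j(\boldsymbol\xi)=\xi_j$ if $\zeta_j=0$, and $u_j(\boldsymbol\xi)=1-\xi_j$ if $\zeta_j=1$. For each $s\in\{0,\dots,L-1\}$, draw $16L$ sets $T\subseteq[q]$, including each element with probability $2^{-s}$. All these choices are independent of each other and of $\mathbf a,\mathbf a'$. Let
$$g'_{\boldsymbol\zeta}(\boldsymbol\xi)=\prod_T\Big(1-\sum_{j\in T}u_j(\boldsymbol\xi)\Big)^2 .$$
This polynomial has degree at most $32L^2$ and equals $1$ at $\boldsymbol\zeta$.

Suppose that $\boldsymbol\xi\in\{0,1\}^q$ differs from $\boldsymbol\zeta$ in $w\ge1$ coordinates, and take $s=\lceil\log_2w\rceil$. A set drawn with this $s$ contains exactly one of these coordinates with probability
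$$w2^{-s}(1-2^{-s})^{w-1}\ge\frac1{2e}>\frac16,$$
where the expression equals $1$ for $w=1$. Hence
$$\mathbb P\big(g'_{\boldsymbol\zeta}(\boldsymbol\xi)>0\big)\le(5/6)^{16L}\le2^{-4L}\le(2q)^{-4}.$$
If $|S|\ge2$, then for each $\boldsymbol\zeta\in S$ the set $S$ contains such a point $\boldsymbol\xi$. By independence and (9), the products $g_{\boldsymbol\zeta}\,g'_{\boldsymbol\zeta}$ satisfy (3) with $\varepsilon=4q^3(2q)^{-4}=1/(4q)$. □
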